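# Inverse Reinforcement Learning Is Robust to Misspecification Only for Optimal Planners

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) promises something that imitation cannot offer: if we know how a demonstrator's planning goes wrong, then we can recover its reward and act better than it does. We determine for which demonstrators this promise survives slight misspecification. We allow any planning algorithm that satisfies four weak axioms, and assume that the learner knows this algorithm exactly. Only the temperature of the demonstrator's choices is misspecified, by a factor of at most $e^\delta$ in each state. We prove that the regret of the best learner vanishes with $\delta$, uniformly over episodic environments, if and only if the planner computes the optimal $Q$-function. In that case, copying the most likely action is already optimal. For every other planner, $O(1/\delta)$ states suffice to force constant regret, even if the temperature errors are independent and random. We also find the exact minimax regret for every planner that can be inverted at $\delta=0$ and does not overestimate its own later assessments. For every $\delta>0$, it equals the worst-case regret of copying the most likely action. In particular, Boltzmann-rationality and causal entropy maximisation lie at opposite extremes. The first determines the regret of every policy to within a factor of $e^\delta$, whereas under the second, every learner can be forced to return a nearly worst policy.

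## 1 Introduction

Inverse reinforcement learning (IRL) is the problem of recovering a reward function from the behaviour of an agent that pursues it (Ng & Russell, 2000). A major reason to solve this problem, instead of copying the behaviour, is that people plan imperfectly. A system that knows what a person is trying to achieve could achieve it better than they do.

This requires a behavioural model that describes the person's mistakes. Boltzmann-rationality attributes all mistakes to noise at the moment of choice, and assumes that the values being compared are computed perfectly. Other models let the values themselves depart from the optimal ones. These include maximal causal entropy (MCE), limited lookahead, rollouts, risk sensitivity, and hyperbolic discounting. Several of these models can be inverted exactly, so that a learner can obtain an optimal policy from a demonstrator who never finds one.

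No such model will be exactly right. Skalse & Abate (2024) ask whether a small amount of misspecification causes a proportionally small error. They give negative answers for broad classes of models, and leave open what happens for other models, for weaker measures of error, and in probabilistic settings. This raises a more basic question. For which demonstrators does a sufficiently accurate model guarantee that the learner acts well?

In this paper, we answer that question for an axiomatically defined class of planners that includes all of the examples above. Our setting is generous to the learner. It knows the environment and the planner, it sees the demonstrator's entire policy, and it only has to act well in that same environment. The sole misspecification is a small variation of the choice temperature from state to state. Our main results are as follows.

1. Exactly one planner is robust to this misspecification, namely the optimal one. For each other planner, every learner has normalised regret $\Omega(\min(1,\delta n))$ on some problem with at most $n$ states (Theorem 1).
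2. For invertible planners that satisfy a coherence condition, the minimax regret is zero at $\delta=0$, and equals the worst-case regret of imitation at every $\delta>0$ (Theorem 2).
3. For MCE, the normalised regret can be forced arbitrarily close to its largest possible value (Theorem 3). For a simple rollout planner, misspecification is amplified exponentially in the horizon (Theorem 4).

### 1.1 Related Work

The closest work is that of Skalse & Abate (2023; 2024). The later paper shows that no continuous behavioural model is robust to small perturbations of the policy. Its counterexamples are nearly trivial rewards, and the result applies equally to all continuous models. Our perturbations preserve the ranking of the actions in every state, and shrink as the demonstrator approaches indifference, which is what allows them to separate one model from another. The earlier paper shows that the Boltzmann-rational and MCE models both tolerate a wrong constant temperature. It also shows that the former still identifies the optimal policies whenever the most likely actions are the optimal ones. This is the easy direction of our Theorem 1. Our contribution is the converse, for all planners at once, together with the exact minimax value.

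Hong et al. (2023) give an adversarial instability example, and a linear bound on parameter error under a strong log-concavity assumption. Our results concern regret, are uniform over environments, and apply to all learners. Skalse & Abate (2025) show that agents with non-exponential discounting need not reveal the optimal policy, even without misspecification. Our Proposition 2 is a general form of that obstruction, and our main results concern the planners that avoid it.

Christiano (2015) argues informally that exceeding a demonstrator requires a model of its mistakes, and that this remains hard with unlimited data. Armstrong & Mindermann (2018) show that an *unknown* planner cannot be separated from the reward, and Shah et al. (2019) study whether the planner can be learnt in practice. Chan et al. (2021) show that a correctly modelled bias can make behaviour more informative, and give evidence that approximate models may suffice. Our lower bounds hold when the planner is known exactly. They do not apply to methods that exceed the demonstrator by using additional information, such as the signs of feature weights (Syed & Schapire, 2007) or rankings of trajectories (Brown et al., 2019). State-dependent rationality has been proposed as a model of human behaviour by Lerner (2024).

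### 1.2 Preliminaries

An *environment* consists of a finite set of states, an initial state $s_0$, a finite nonempty set of actions $\mathcal A_s$ for each non-terminal state $s$, and a transition function. All states are reachable, and no state can be visited twice. Its *size* is the number of non-terminal states, and its *horizon* is the largest number of actions in a trajectory. A *problem* $G$ is an environment together with a reward function $R(s,a,s')$. We write $\bot$ for the problem whose initial state is terminal.

Returns are undiscounted, and $J(\pi)$ is the expected return of the policy $\pi$. The optimal value functions are $V^\star$ and $Q^\star$, and their counterparts for minimising the return are $V^{\min}$ and $Q^{\min}$. The *cost* of an action is $c(s,a)=V^\star(s)-Q^\star(s,a)$. By telescoping, the *regret* of a policy satisfies
$$
\mathrm{reg}(\pi):=V^\star(s_0)-J(\pi)=\mathbb E_\pi\Big[\sum_t c(S_t,A_t)\Big]. \tag{1}
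$$
Any function $c\ge0$ with $\min_a c(s,a)=0$ for all $s$ is the cost function of the reward $-c$. Two rewards have the same costs precisely when they differ by potential shaping and $S'$-redistribution (Ng et al., 1999; Skalse et al., 2023).

The *range* of a problem is $\max_\pi\mathrm{reg}(\pi)$. The *normalised regret* of a policy is its regret divided by the range, with $0/0=0$. It is $0$ for a best policy and, if the range is positive, $1$ for a worst policy. The *stakes* $\|G\|$ are the largest total cost of a trajectory. The range is at most the stakes, with equality in deterministic environments.

## 2 Theoretical Framework

In this section, we define the demonstrators that we study and the sense in which we ask IRL to be robust.

### 2.1 Defining Planners

The *prospect* of a pair $(s,a)$ is the tree of all ways in which the episode can continue when $a$ is taken in $s$. It records the available actions, probabilities, and rewards, starting with the first transition. It does not record the names of states or actions. We define $Q^\star(X)$, costs, and stakes $\|X\|$ for a prospect $X$ in the obvious way, where the stakes count only the actions taken after the first transition.

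**Definition 1.** A *planner* is a function $q$ from prospects to real numbers that satisfies the following axioms.

1. *Units.* If all rewards in $X$ are zero, then $q(X)=0$. Adding a constant to every reward of the first transition adds that constant to $q(X)$.
2. *Monotonicity.* Increasing a reward never decreases $q(X)$.
3. *Padding.* Replacing a terminal state with a tree in which all rewards are zero does not change $q(X)$.
4. *Responsiveness.* Suppose $X$ moves surely, with reward $0$, to a state with two actions, which lead surely to terminal states with rewards $t>0$ and $0$. Then $q(X)>0$.

We write $q(s,a)$ for the value of the prospect of $(s,a)$. Note that a planner need not satisfy any Bellman equation, and that its judgements at different times need not agree. Here are some examples.

- The *optimal planner* is $q=Q^\star$.
- A *recursive planner* has $q(s,a)=\mathbb E[R(s,a,S')+v(S')]$, where $v(s)=\phi(q(s,\cdot))$, and $v=0$ at terminal states (cf. Littman & Szepesvári, 1996). Here $\phi$ is symmetric and monotone, commutes with adding constants, and has $\phi(0,\dots,0)=0$ and $\phi(t,0)>0$ for $t>0$. The *MCE planner* has $\phi(x)=\log(\frac1k\sum_{i=1}^k e^{x_i})$ (Ziebart, 2010). We measure entropy relative to the uniform policy, which makes no difference when the action set and episode length are fixed.
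- The *Hurwicz planner* is $\alpha Q^\star+(1-\alpha)Q^{\min}$, for $\alpha\in(0,1)$.
- The *rollout planner* is $q(s,a)=\mathbb E[R(s,a,S')+\max_{a'}Q^{u}(S',a')]$, where $u$ is the uniform policy. Maxima at terminal states are taken to be $0$.
- Naive hyperbolic discounting, lookahead truncated after $k\ge2$ steps, and planning with an entropic risk measure also give planners.

### 2.2 Defining Misspecification Robustness

Given a planner $q$ and a positive function $\beta$ on states, the demonstrator follows the policy
$$
\pi_\beta(a\mid s)\propto\exp\big(\beta(s)\,q(s,a)\big).
$$
The nominal model has $\beta=1$. For $q=Q^\star$ this is Boltzmann-rationality, and for the MCE planner it is the MCE policy. We say that $\beta$ is *$\delta$-admissible* if $|\log\beta(s)|\le\delta$ for all $s$.

A *learner* receives the environment and $\pi_\beta$, and returns a policy. It may be randomised, and may depend on $q$ and $\delta$. Any IRL algorithm followed by any policy optimiser is a learner. So is *imitation*, by which we mean taking a most likely action of $\pi_\beta$ in each state.

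**Definition 2.** Let $E_q(\delta,n)$ be the infimum over learners of the worst-case expected normalised regret, over all problems of size at most $n$ and all $\delta$-admissible $\beta$. Define $\bar E_q(\delta,n)$ in the same way, except that the numbers $\log\beta(s)$ are drawn independently and uniformly from $[-\delta,\delta]$ after the problem has been chosen. We say that $q$ is *robust* if $\sup_nE_q(\delta,n)\to0$ as $\delta\to0$.

Clearly $\bar E_q\le E_q$. We use normalised regret because it is the quantity that STARC metrics are designed to control (Skalse et al., 2024), and because it can be compared across environments.

### 2.3 Background Results

We begin with two elementary facts. The first is a quantitative form of the observation that a Boltzmann-rational policy reveals the optimal advantage function.

**Proposition 1.** *Let $q=Q^\star$, let $\beta$ be $\delta$-admissible, and let $\hat R(s,a)=\log\pi_\beta(a\mid s)-\max_{a'}\log\pi_\beta(a'\mid s)$. Then every policy $\pi$ satisfies*
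$$
e^{-\delta}\,\mathrm{reg}_R(\pi)\le\mathrm{reg}_{\hat R}(\pi)\le e^{\delta}\,\mathrm{reg}_R(\pi).
$$
*In particular, imitation has zero regret.*

The second describes the planners that can be inverted without misspecification. The *shortfall* of a prospect is $D(X)=Q^\star(X)-q(X)$.

**Definition 3.** A planner is *invariant* if $D(X)=D(X')$ whenever $X$ and $X'$ have the same tree (including its probabilities) and the same costs. It is *coherent* if we always have
$$
q(s,a)\le\mathbb E\big[R(s,a,S')+\max_{a'}q(S',a')\big].
$$

Invariance says that behaviour is unaffected by potential shaping and $S'$-redistribution. Coherence says that the planner does not value an action above what its own next assessments support. Recursive, Hurwicz, and rollout planners have both properties. The planners in the last item of our list are not invariant.

**Proposition 2.** *If $q$ is invariant, then some learner has zero regret on every problem when $\delta=0$. Otherwise, there are $\kappa>0$ and $n_0$ such that $\bar E_q(\delta,n)\ge\kappa$ for all $\delta\ge0$ and $n\ge n_0$.*

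The first statement uses backward inversion, an idea that goes back to Hotz & Miller (1993). All proofs are given in Appendix C.

## 3 Misspecification Robustness

We first characterise the robust planners, then compute the minimax regret, and finally examine how quickly errors grow.

### 3.1 Necessary and Sufficient Conditions

Proposition 2 leaves a large class of planners whose mistakes can be undone exactly. Only one of them tolerates misspecification.

**Theorem 1.** *A planner $q$ is robust if and only if $q=Q^\star$. More precisely, if $q=Q^\star$ then $E_q(\delta,n)=0$ for all $\delta$ and $n$. If $q(X)\neq Q^\star(X)$ for at least one prospect $X$, then there are $\kappa>0$ and $n_0$, depending only on $q$, such that*
$$
E_q(\delta,n)\ \ge\ \bar E_q(\delta,n)\ \ge\ \kappa\min(1,\delta n)\qquad\text{for all }\delta\in(0,1]\text{ and }n\ge n_0 .
$$

Thus, a single planning error can be amplified into constant regret for every learner, using $O(1/\delta)$ states. The misspecification that causes this need not be adversarial, or related to the reward in any way. Moreover, the one planner that escapes is the one for which imitation is already optimal.

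### 3.2 The Exact Minimax Regret

Theorem 1 leaves open whether IRL can robustly correct *some* of the demonstrator's planning errors. To make this precise, define the *deficit* of a problem by
$$
\mathrm{def}(G)=V^\star(s_0)-\max_a q(s_0,a).
$$
This is the amount of attainable value that the demonstrator fails to see. For an invariant planner, also let
$$
\Delta(r)=\sup\{D(X):\|X\|\le r\}
$$
be its largest shortfall at stakes $r$. For example, $\Delta(r)=(1-\alpha)r$ for the Hurwicz planner.

Let $\mathcal M_q(\delta,r,d)$ be the infimum over learners of the worst-case expected regret, over all problems with stakes at most $r$ and deficit at most $d$, and all $\delta$-admissible $\beta$.

**Theorem 2.** *Let $q$ be invariant and coherent, and let $r,d>0$. Then*
$$
\mathcal M_q(\delta,r,d)=\begin{cases}0&\text{if }\delta=0,\\[2pt] \min\big(d,\Delta(r)\big)&\text{if }\delta>0,\end{cases}
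$$
*and imitation is minimax optimal for every $\delta>0$. The lower bound also holds without coherence.*

The value does not depend on $\delta$, as long as $\delta$ is positive. A learner that knows the planner exactly, and knows every temperature to ten decimal places, has the same guarantee as a learner that only knows which action is most likely in each state. In particular, no learner can guarantee to remove any fixed fraction of an imperfect planner's deficit.

### 3.3 Rates of Amplification

Many planners can overlook almost all of the value at stake. For these planners, the constant regret in Theorem 1 can be brought arbitrarily close to $1$.

**Theorem 3.** *Let $q$ be invariant, with $\Delta(r)=r$ for some $r>0$. Then for every $\eta>0$ there is a $C$ such that $\bar E_q(\delta,n)\ge1-\eta$ for all $\delta\in(0,1]$ and $n\ge C/\delta$.*

**Corollary 1.** *For the MCE planner, Theorem 3 applies, and $E_q(\delta,n)\le2(e^\delta-1)n$.*

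The rate in Theorem 1 is therefore the best one that holds for all planners. Corollary 1 and Proposition 1 also separate the two standard behavioural models as far as possible, even though both identify the reward up to the same transformations.

Planners that are not recursive can be far more sensitive.

**Theorem 4.** *Let $q$ be the rollout planner, let $\delta\in(0,1]$, and let $H\ge3$. For every learner there is a deterministic problem with horizon $H$, size less than $2H$, and at most three actions per state, and a $\delta$-admissible $\beta$, such that the expected normalised regret is at least*
$$
\tfrac1{400}\min\big(1,\ \delta\,(6/5)^{H-2}\big).
$$
*Moreover, $\beta$ differs from $1$ only at the final step.*

For this planner, a horizon of $O(\log(1/\delta))$ is enough to produce constant regret.

## 4 Discussion

We have characterised the planners for which IRL is robust to a small error in the choice temperature. The only such planner is the optimal one. For every other invariant and coherent planner, the worst-case advantage of IRL over imitation exists at $\delta=0$ and nowhere else.

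This bears on the hope that better models of human planning will, by themselves, make preference elicitation reliable. Even a perfect model of planning leaves the learner needing a model of choice whose precision grows with the task. Guarantees that are uniform over tasks must use something more, such as restrictions on the reward, other environments, or feedback that involves no planning. Our results also suggest that robustness observed with simulated Boltzmann-rational demonstrators may not carry over to other demonstrators, since that model is the unique exception.

Our analysis has several limitations. It is worst-case over problems, and so does not say that IRL fails on typical tasks. It concerns unrestricted rewards in a single episodic environment. The lower bound in Theorem 2 uses worst-case temperatures and gives no explicit bound on the size of the problem, and we do not know if its exact value always persists under random temperatures. Finally, monotonicity excludes some planners of interest, such as those that back up a Boltzmann-weighted average. Extending the characterisation to these settings is a natural direction for future work.

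## A Comments on Our Definitions

Responsiveness cannot be dropped from Theorem 1. The function $Q^{\min}$ satisfies the other three axioms. Since $-Q^{\min}$ is the optimal $Q$-function of $-R$, the argument for Proposition 1 shows that it can be inverted robustly.

Padding is implicit in the usual convention that a terminal state is an absorbing state with zero reward. It rules out planners whose errors depend on where we declare the episode to end.

The softmax is not essential to our lower bounds. Observing $\pi_\beta$ is equivalent to observing all the numbers $\beta(s)(q(s,a)-q(s,a'))$. The lower bounds therefore hold for any choice rule that is a function of these numbers.

## B Why Are Imperfect Planners Not Robust?

Consider a chain of $2m$ states, in each of which an MCE demonstrator can stop or continue. Suppose it continues with probability $3/4$ in odd states and $1/3$ in even states. The nominal model explains this with the reward $\log(2\pi(a\mid s))$. Continuing then earns $\log(3/2)$ and $\log(2/3)$ alternately, and these cancel. If the true $\beta$ in the odd states is $e^{\pm\delta}$, then they fail to cancel by an amount of order $\mp\delta$. When $m\gg1/\delta$, walking to the end is nearly the best policy under one explanation, and nearly the worst under the other.

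For the optimal planner, the regret in (1) is a sum of non-negative terms, each known to within a factor of $e^\delta$, so no such cancellation can occur.

For a general planner, we know only that it errs on one prospect, and we have no formula for what it does on others. We first use monotonicity to turn this error into a gadget that causes the error whatever is placed inside it. We then build variants of a problem that produce nearly the same behaviour, and let the demonstrator choose between them at prices that make it exactly indifferent. The learner cannot tell the variants apart, and loses a small amount. The main difficulty is to repeat this step so that the losses add up while the stakes stay under control.

## C Proofs

Throughout, $D(s,a)$ is the shortfall of the prospect of $(s,a)$, and the *perceived cost* is $\ell(s,a)=c(s,a)+D(s,a)$. Since $q(s,a)=V^\star(s)-\ell(s,a)$, we have
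$$
\pi_\beta(a\mid s)\propto\exp\big(-\beta(s)\,\ell(s,a)\big). \tag{2}
$$

### C.1 Background Results

**Proof of Proposition 1.** Here $D=0$, so (2) gives $\hat R=-\beta c$. The cost function of $\hat R$ is thus $\beta c$, and the inequalities follow from (1). The most likely actions are those with zero cost. ∎

**Proof of Proposition 2.** Let $q$ be invariant and $\beta=1$. We recover the costs backwards. Once the costs at all states after $s$ are known, invariance determines $D(s,\cdot)$. By (2), the policy determines $\ell(s,\cdot)$ up to a constant. This determines $c(s,\cdot)$, whose minimum is zero. The learner then takes only actions of zero cost.

Now suppose $q$ is not invariant. Among all pairs $X,X'$ with the same tree and costs but different shortfalls, choose one of least height. All prospects inside $X$ and $X'$ have smaller height, so $X$ and $X'$ have the same perceived costs at every state. Shift their first rewards so that $q(X)=q(X')=0$. This changes neither costs nor shortfalls, and gives $Q^\star(X)=D(X)\ne D(X')=Q^\star(X')$.

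Consider the problem whose initial state has two actions with prospects $(X,X')$, and the problem with $(X',X)$ instead. They have the same environment and the same positive range, and they produce the same policy for every $\beta$. The regrets of any policy in the two problems sum to at least $|D(X)-D(X')|$, which proves the claim. ∎

### C.2 Corridors and Stacks

In Sections C.2 to C.4, $q$ is invariant unless stated otherwise. We specify problems and prospects by their costs, taking the reward to be $-c$.

**Lemma 1.** *Let $X$ and $X'$ have the same tree, and let $b\ge0$. If the total cost of every complete path in $X$ is at most $b$ plus its total cost in $X'$, then $D(X)\le D(X')+b$.*

*Proof.* Given a cost function and a constant $z$, give the last transition of each complete path $\xi$ the reward $-z-c(\xi)$, where $c(\xi)$ is its total cost. Give all other transitions reward zero. By backward induction, the optimal value of a non-terminal state is $-z$ minus the cost accumulated before it. This reward thus has the given costs, and the prospect has optimal value $-z$.

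Apply this to $X$ with $z=0$ and to $X'$ with $z=b$. By invariance, the resulting prospects have $q$-values $-D(X)$ and $-b-D(X')$. The rewards of the first dominate those of the second, so monotonicity gives the claim. ∎

Comparing with zero costs gives $0\le D(X)\le\|X\|$. If $\|X\|\le t$ and $t'<t$, then scaling all costs by $t'/t$ changes each path cost by at most $t-t'$. Hence $\Delta$ is non-decreasing and $1$-Lipschitz, with $\Delta(0)=0$. In particular, $t-\Delta(t)$ is continuous and non-decreasing.

A *corridor* $N$ is the tree of a prospect, with one action in each non-terminal state marked as *forward*. A state is *central* if it is reached using only forward actions. The central terminal states are *holes*, and the non-forward actions at central states are *exits*. Each complete path either ends in a hole or takes exactly one exit.

We write $N_t[G]$ for the prospect in which every exit costs $t$, all other actions of $N$ cost zero, and each hole is replaced by $G$. Note that $\|N_t[G]\|\le\max(t,\|G\|)$.

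Let $B$ be the corridor that moves surely to a state with one forward action and one exit, each of which leads surely to a terminal state. Let $U(t)=D(B_t[\bot])$. Then $U\le\Delta$, and responsiveness says that $U(t)<t$ for all $t>0$.

**Lemma 2.**

*(a) If $\|X\|\le t$, then there is a corridor $N$ such that $D(N_t[G])\ge D(X)$ for every $G$. Also, $D(B_t[G])\ge U(t)$ for every $G$.*

*(b) If $u,t\ge0$ and $\|G\|\le u+t$, then $D(B_u[G])\le u+U(t)$.*

*Proof.* (a) Obtain $N$ by marking an action of zero cost in each state of $X$. Pad $X$ by placing the tree of $G$, with zero costs, in each hole. This does not change $D(X)$. A path that takes an exit costs at most $t$ in the padded prospect, and exactly $t$ in $N_t[G]$. Any other path costs zero in the padded prospect. Now apply Lemma 1. For $X=B_t[\bot]$ we may take $N=B$.

(b) On the tree of $B_u[G]$, give the forward action of $B$ cost $t$, and all other actions cost zero. This is a padded copy of $B_t[\bot]$ with its two actions exchanged, so its shortfall is $U(t)$. Each path costs at most $u$ more in $B_u[G]$, so Lemma 1 applies. ∎

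We next describe the construction behind our lower bounds.

**Definition 4.** A *shell* is the tree of a prospect, with some terminal states designated as holes. A *$\zeta$-layer over $G$* is a list of prospects $X_1,\dots,X_k$, each obtained from the same shell by choosing costs for it and replacing every hole by $G$. We require that for each non-terminal state $s$ of the shell there are a vector $x_s$ and numbers $z_{j,s}\in[-\zeta,\zeta]$ such that, in $X_j$,
$$
\ell(s,\cdot)=e^{z_{j,s}}x_s\quad\text{up to an additive constant.} \tag{3}
$$
Let $p_j=\max_iD(X_i)-D(X_j)$. The *join* of the layer is the problem whose initial state has $k$ actions, where action $j$ has cost $p_j$ and prospect $X_j$.

The join has stakes $\max_j(p_j+\|X_j\|)$. All actions at its initial state have the same perceived cost, so the policy there is uniform for every $\beta$.

We realise the join without copying all of $G$. Each hole becomes a duplicate of the initial state of $G$, with the same actions, costs, and successors, and the other states of $G$ are shared. This changes no prospect. The size then grows by at most one plus $k$ times the number of states in the shell, and we call this quantity the *size of the layer*.

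Condition (3) holds trivially at states where the perceived costs do not depend on $j$. At all other states that we use, the actions split into one distinguished action and the rest, and the rest share a single perceived cost. We call the difference between these two perceived costs the *margin*. At a central state of a corridor, the margin is the exit cost minus the shortfall of the forward action. Since $|\log(1+y)|\le2|y|$ for $|y|\le1/2$, we have the following criterion:

> $(\ast)$ If the margin at $s$ is within $\epsilon$ of the same number $x$ in every $X_j$, and $|x|\ge b\ge2\epsilon$, then (3) holds at $s$ with $\zeta=2\epsilon/b$.

**Definition 5.** A *$\zeta$-stack* is a sequence $G_0=\bot,G_1,\dots,G_m$, where $G_i$ is the join of a $\zeta$-layer over $G_{i-1}$, together with numbers $0=h_0\le\dots\le h_m$ that satisfy the following condition. For every complete path $\xi$ of the shell of layer $i$, with cost $c_j(\xi)$ in $X_j$, the numbers
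$$
y_j(\xi)=p_j+c_j(\xi)-h_{i-1}\,\mathbf 1[\xi\text{ does not end in a hole}]
$$
are non-negative, and their average over $j$ is at least $h_i-h_{i-1}$. The *toll* of the stack is $h_m$, and its stakes are $\|G_m\|$.

**Lemma 3.** *Let $0<\zeta\le\delta$, and consider a $\zeta$-stack with toll $h$ whose layers have size at most $M$. For every learner:*

*(a) there are a problem isomorphic to $G_m$ and a $\delta$-admissible $\beta$ for which the expected regret is at least $h$;*

*(b) there is a problem isomorphic to $G_m$ for which the expected regret under random temperatures is at least $(1-M\zeta/\delta)h$.*

*In particular, $h\le\|G_m\|$.*

*Proof.* In each layer $i$, assign the pairs $(p_j,X_j)$ to the $k$ branches by an independent, uniformly random permutation $\sigma_i$. This leaves the environment unchanged, and gives a problem isomorphic to $G_m$. Prospects do not record names, so the policy within layer $i$ depends only on $\sigma_i$ and on the temperatures in that layer.

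At the initial state of a layer, and at its duplicates, the policy is uniform. At a shell state $s$ in a branch that carries $X_j$, equations (2) and (3) show that the policy is a fixed function of
$$
o=z_{j,s}+\log\beta .
$$
We may assume that the learner observes all of these numbers $o$.

For (a), choose $\log\beta=-z_{j,s}$ at the shell states, and $\beta=1$ elsewhere. Every $o$ is then zero, and we call every layer *opaque*.

For (b), call a layer opaque if all its observations satisfy $|o|\le\delta-\zeta$. Given $\sigma_i$, these observations are independent, and each has density $1/(2\delta)$ on all of $[-\delta+\zeta,\delta-\zeta]$. A layer is therefore opaque with probability at least $1-M\zeta/\delta$, and the likelihood of its observations is then the same for all $\sigma_i$.

In both cases, conditionally on all observations, the permutation of each opaque layer is uniform.

Now condition on the observations. The trajectory of the learner's policy is then independent of the permutations. Fix a trajectory, and suppose that it passes through layers $m,m-1,\dots,i$ and ends in layer $i$. Either it does not end in a hole, or $i=1$ and $h_{i-1}=0$. Its cost is thus $h_{i-1}$ plus one term $y_j(\xi)$ from each layer that it visits. These terms are non-negative, and the term from an opaque layer $i'$ has conditional mean at least $h_{i'}-h_{i'-1}$. The conditional mean cost is hence at least
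$$
\sum_{i'\text{ opaque}}(h_{i'}-h_{i'-1}).
$$
By (1), taking expectations gives both bounds on average over the permutations, and so for some choice of them. ∎

### C.3 Necessary and Sufficient Conditions

**Proof of Theorem 1.** Proposition 1 covers $q=Q^\star$, and Proposition 2 covers planners that are not invariant. Assume that $q\ne Q^\star$ is invariant, so that $\Delta$ is not identically zero.

*Claim.* There are positive constants $b,L,\lambda,r$ and an integer $M$, depending only on $q$, with the following property. Whenever $m\ge1$, $0<\epsilon\le b/2$, and $m\epsilon\le L$, there is a $(2\epsilon/b)$-stack with $m$ layers of size at most $M$, stakes at most $r$, and toll at least $\lambda m\epsilon$.

Given the claim and $n\ge M$, take $m=\lfloor n/M\rfloor\ge n/(2M)$ and $\epsilon=\min(b\delta/(4M),L/m)$. Then $M\zeta/\delta\le1/2$ for $\zeta=2\epsilon/b$. Since the range is at most $r$, Lemma 3(b) gives
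$$
\bar E_q(\delta,n)\ge\frac{\lambda m\epsilon}{2r}\ge\frac{\lambda}{2r}\min\Big(\frac{b\,\delta n}{8M^2},\,L\Big),
$$
as required.

We prove the claim in two cases. The split is suggested by the decision criteria of Arrow & Hurwicz (1972), which depend only on the best and worst outcomes. In the first case, the shortfall of $B_t[G]$ is determined by $t$ whenever $\|G\|\le t$. In the second, it is possible to change the shortfall by changing the shape of the tree.

*Case 1: $U=\Delta$.* Choose $r$ with $\Delta(r)>0$. Let $t=\Delta(r)/2$, $L=r-t$, and $b=t-\Delta(t)=t-U(t)>0$. We have $\Delta(r)-\Delta(t)\ge t$. The interval $[t,r]$ is covered by at most $2L/(m\epsilon)$ subintervals of length $m\epsilon$. Hence $\Delta$ increases by at least $tm\epsilon/(2L)$ on one of them, say $[u_0,u_0+m\epsilon]$. Let $u_i=u_0+i\epsilon$.

Suppose $\|G_{i-1}\|\le u_{i-1}$, and let layer $i$ consist of
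$$
X_1=B_{u_{i-1}}[G_{i-1}],\qquad X_2=B_{u_i}[G_{i-1}].
$$
By Lemma 2(a) and $U=\Delta$, their shortfalls are exactly $\Delta(u_{i-1})$ and $\Delta(u_i)$. Thus $p_1=\Delta(u_i)-\Delta(u_{i-1})\le\epsilon$ and $p_2=0$, which gives $\|G_i\|\le u_i$.

The margin in $X_1$ is at least $u_{i-1}-\Delta(u_{i-1})\ge b$, and the margin in $X_2$ is larger by $\epsilon$, so $(\ast)$ applies. Let $h_i=(\Delta(u_i)-\Delta(u_0))/2$. Both exits cost at least $u_{i-1}\ge h_{i-1}$, so $y_j(\xi)\ge p_j$ for every path. This verifies Definition 5, and the claim holds with $\lambda=t/(4L)$.

*Case 2: $U(t)<\Delta(t)$ for some $t$.* By Lemma 2(a), there are $b>0$ and a corridor $N$ with $D(N_t[G])\ge U(t)+2b$ for all $G$. Taking $G=\bot$ shows that $2b\le t$. Let $L=b/2$ and $r=t+b$.

Suppose $\|G_{i-1}\|\le t+2(i-1)\epsilon$, which is at most $r$. The shell of layer $i$ moves surely to a state $s$ with two actions, whose prospects are $N_t[G_{i-1}]$ and $B_b[G_{i-1}]$. These actions have costs $(\epsilon,0)$ in $X_1$, and $(0,\epsilon)$ in $X_2$. By Lemma 2(b),
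$$
x:=D(N_t[G_{i-1}])-D(B_b[G_{i-1}])\ge (U(t)+2b)-(b+U(t))=b.
$$
The margins at $s$ are $x\pm\epsilon$, and all other perceived costs agree in $X_1$ and $X_2$. Thus $(\ast)$ applies.

Lemma 1 gives $p_1,p_2\le\epsilon$, so $\|G_i\|\le t+2i\epsilon$. Let $h_i=i\epsilon/2$. Every exit costs at least $b\ge h_{i-1}$, and every path pays $\epsilon$ at $s$ in one of $X_1$ and $X_2$. This verifies Definition 5, and the claim holds with $\lambda=1/2$.

In both cases the shell does not depend on $i$, $m$, or $\epsilon$, which gives the constant $M$. ∎

### C.4 The Exact Minimax Regret

We now need stacks whose toll approaches $\Delta(r)$. We first treat the case $\Delta(r)=r$. The margins in a corridor may then be close to zero, so we adjust the exit costs to keep them away from zero.

**Lemma 4.** *Suppose $\Delta(r)=r>0$, and let $\eta\in(0,1)$. There are $b>0$ and an integer $M$ such that, for every $0<\epsilon\le b/2$, there is a $(2\epsilon/b)$-stack with at most $r/\epsilon$ layers of size at most $M$, stakes at most $r$, and toll at least $(1-\eta)r$.*

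*Proof.* Let $\theta=\eta r/4$ and $b=(\theta-U(\theta))/8$, so that $0<8b\le\theta$. By Lemma 2(a), there is a corridor $N$ with $D(N_r[W])\ge r-2b$ for every problem $W$. Fix an integer $k\ge4$ with $\frac{k-1}{k+1}\ge1-\eta/2$.

*Step 1: two prospects with different shortfalls.* Let $t\in[\theta,r]$ and $\|W\|\le t$. Define $P[W]$ by placing $W$ in the holes of $N$, and choosing the exit costs backwards as follows. At each central state that has exits, give them all cost $t$, or all cost $t-2b$, so that the margin has absolute value at least $b$. This is possible because the two options are $2b$ apart. Each path costs at most $r-t+2b$ more in $N_r[W]$ than in $P[W]$, so Lemma 1 gives
$$
D(P[W])\ge(r-2b)-(r-t+2b)=t-4b.
$$
Similarly, let $P'[W]=B_u[W]$, where $u\in\{t-\theta,\ t-\theta+2b\}$ is chosen so that the margin has absolute value at least $b$. Since $\|W\|\le u+\theta$, Lemma 2(b) gives
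$$
D(P'[W])\le u+U(\theta)\le t-6b.
$$
In both prospects, all new exits have costs in $[t-\theta,t]$, and the stakes are at most $t$.

*Step 2: the shell.* Let $\|G\|\le t$ and $W_0=G$. Let $W_{i+1}$ start at a *fork*, which is a state with two actions of zero cost whose prospects are $P[W_i]$ and $P'[W_i]$. By induction, $\|W_i\|\le t$. Let $X$ be the prospect that moves surely to $W_k$. Its shell is the tree above the copies of $G$, and this tree depends only on $N$ and $k$. By Step 1, the margin has absolute value at least $b$ at every fork, and at every central state that has exits.

*Step 3: the variants.* Each word $w\in\{0,1\}^k$ defines a *route*: take action $w_i$ at the $i$th fork, and the forward action at every central state. Obtain $X_w$ from $X$ by adding $\epsilon$ to the cost of each action that leaves this route, at each shell state that can be reached along the route. The actions on the route still cost zero, so this is a valid cost function. A path costs $\epsilon$ more than in $X$ if it leaves the route, and the same otherwise.

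At a state on the route, the perceived cost of each leaving action rises by exactly $\epsilon$. By Lemma 1, that of the remaining action rises by an amount in $[0,\epsilon]$. Nothing changes at other states. Each margin therefore moves by at most $\epsilon$, and $(\ast)$ applies to any list of the $X_w$.

By Lemma 1, all $D(X_w)$ lie in $[D(X),D(X)+\epsilon]$. Since $2^k\ge k^2$, there are $k$ distinct words whose shortfalls lie in an interval of length $\epsilon/k$. We take these as the layer. Then all $p_j\le\epsilon/k$, so the join has stakes at most $t+\epsilon(1+1/k)$.

A complete path of the shell follows at most one route, so it pays the extra $\epsilon$ in at least $k-1$ of the variants. If it does not end in a hole, then it also pays at least $t-\theta$ for an exit in every variant. Hence, if $G$ ends a stack with toll at most $t-\theta$, the new layer adds $\epsilon(1-1/k)$ to the toll.

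*Step 4: iteration.* Let $t_i=\theta+i\epsilon(1+1/k)$ and $h_i=i\epsilon(1-1/k)\le t_i-\theta$. Starting from $G_0=\bot$, build layer $i$ with $t=t_{i-1}$, so that $\|G_i\|\le t_i$. Stop at the largest $m$ with $t_m\le r$. Then $m\le r/\epsilon$ and $t_m\ge r-2\epsilon\ge r-\theta$, so
$$
h_m=\tfrac{k-1}{k+1}(t_m-\theta)\ge(1-\eta/2)(r-2\theta)\ge(1-\eta)r. \qquad ∎
$$

**Lemma 5.** *Let $\delta\in(0,1]$, and let $T(t)$ be the supremum of the tolls of all $\delta$-stacks with stakes at most $t$. Then $T(r)\ge\Delta(r)$ for all $r\ge0$.*

*Proof.* The function $T$ is non-negative and non-decreasing. Let $t_0$ be the largest zero of $t-\Delta(t)$ in $[0,r]$. Then $T(t_0)\ge t_0$. This is trivial if $t_0=0$, and otherwise follows from Lemma 4 with $\epsilon=b\delta/2$ and $\eta\to0$. If $t_0=r$, we are done.

Otherwise, fix $t_1\in(t_0,r)$, and let $b=t_1-\Delta(t_1)>0$. We show that for all $t\ge t_1$ and $0<\epsilon\le b\delta/2$,
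$$
T(t+\epsilon)\ge T(t)+\Delta(t+\epsilon)-\Delta(t). \tag{4}
$$

Take a $\delta$-stack that ends in a problem $G$ with $\|G\|\le t$. Its toll $h$ is at most $t$, by Lemma 3. For an integer $k\ge2$, Lemma 2(a) gives a corridor $N$ with $D(N_{t+\epsilon}[G])\ge\Delta(t+\epsilon)-1/k$. Let
$$
X_1=\dots=X_{k-1}=N_t[G],\qquad X_k=N_{t+\epsilon}[G].
$$
Every prospect inside $N_t[G]$ has stakes at most $t$, so each margin of the corridor is at least $t-\Delta(t)\ge b$. In $X_k$, the exit costs are larger by $\epsilon$, and the shortfalls of the forward actions are larger by amounts in $[0,\epsilon]$. By $(\ast)$, this list is a $\delta$-layer.

Let $p=D(X_k)-D(X_1)$. By Lemma 1 and the choice of $N$,
$$
0\le p\le\epsilon\qquad\text{and}\qquad p\ge\Delta(t+\epsilon)-\Delta(t)-1/k.
$$
We have $p_1=\dots=p_{k-1}=p$ and $p_k=0$, so the join has stakes at most $t+\epsilon$. All exits cost at least $t\ge h$, so the extended stack has toll $h+p(1-1/k)$. Letting $k\to\infty$ and taking the supremum over stacks proves (4).

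Applying (4) along a sufficiently fine partition of $[t_1,r]$ gives
$$
T(r)-\Delta(r)\ge T(t_1)-\Delta(t_1)\ge t_0-t_1 .
$$
Now let $t_1$ decrease to $t_0$. ∎

**Proof of Theorem 2.** The case $\delta=0$ follows from Proposition 2. For any problem $G$, if $a$ is an optimal action at $s_0$, then
$$
\mathrm{def}(G)\le D(s_0,a)\le\Delta(\|G\|). \tag{5}
$$

For the lower bound, we may assume that $\delta\le1$. By continuity, there is a $t\le r$ with $\Delta(t)=\min(d,\Delta(r))$. By (5), every problem with stakes at most $t$ has deficit at most $d$. Lemmas 5 and 3(a) now give $\mathcal M_q(\delta,r,d)\ge\Delta(t)$.

For the upper bound, let $\hat\pi$ be the policy returned by imitation. It maximises $q(s,\cdot)$ in every state, whatever $\beta$ is. Coherence and backward induction give $V^{\hat\pi}(s)\ge\max_aq(s,a)$. Hence $\mathrm{reg}(\hat\pi)\le\mathrm{def}(G)$, which is at most $\min(d,\Delta(r))$ by (5). ∎

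### C.5 Rates of Amplification

**Proof of Theorem 3.** We may assume that $\eta<1$. Apply Lemma 4 with $\eta/2$ in place of $\eta$, and with $\epsilon=\eta b\delta/(4M)$. Then $M\zeta/\delta=\eta/2$ for $\zeta=2\epsilon/b$. By Lemma 3(b), the expected regret under random temperatures is at least $(1-\eta/2)^2r\ge(1-\eta)r$. The range is at most $r$, and the size is at most $Mr/\epsilon=4M^2r/(\eta b\delta)$. ∎

**Proof of Corollary 1.** Consider a sure move to a state with one action of cost zero and $k$ actions of cost $r$, all of which end the episode. Its shortfall is $-\log\frac{1+ke^{-r}}{k+1}$, which tends to $r$ as $k\to\infty$. Thus $\Delta(r)=r$.

For the upper bound, let the learner optimise the reward $\hat R(s,a)=\log(|\mathcal A_s|\,\pi_\beta(a\mid s))$. When $\beta(s)=1$, this equals $q(s,a)-v(s)$, and telescoping gives
$$
\mathbb E_\pi\Big[\sum_t\big(q(S_t,A_t)-v(S_t)\big)\Big]=J(\pi)-v(s_0).
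$$
The derivative of $\hat R(s,a)$ with respect to $\beta(s)$ is $q(s,a)-\sum_{a'}\pi_\beta(a'\mid s)q(s,a')$. Since $Q^{\min}\le q\le Q^\star$, its absolute value is at most $\omega(s):=V^\star(s)-V^{\min}(s)$.

Moreover, $\mathbb E[\omega(S')\mid s,a]=Q^\star(s,a)-Q^{\min}(s,a)\le\omega(s)$. Thus $\mathbb E_\pi[\omega(S_t)]\le\omega(s_0)$ for all $t$, and $\omega(s_0)$ is the range. The horizon is at most $n$, so the expected return of any $\pi$ under $\hat R$ is within $(e^\delta-1)\,n\,\omega(s_0)$ of $J(\pi)-v(s_0)$. The regret of an optimal policy for $\hat R$ is at most twice this amount. ∎

**Proof of Theorem 4.** Let $m=H-1$ and $\rho=10/9$. Let
$$
e_1=\tfrac12\min\big(\delta,(5/6)^{m-1}\big),\qquad e_i=(4/3)^{i-1}e_1,\qquad g_i^\pm=\rho^{i-1}\pm e_i .
$$
Then $e_i/\rho^{i-1}=(6/5)^{i-1}e_1\le1/2$ for all $i\le m$.

*The problem.* For $1\le i\le m$ there are two states $s_i^\pm$, each with three actions, whose rewards are $(g_i^\pm,-g_i^\pm/2,-g_i^\pm/2)$. For $i\ge2$, the first action leads to $s_{i-1}^\mp$, and the other two lead to $s_{i-1}^\pm$. For $i=1$, all actions end the episode. The initial state has two actions, which lead to $s_m^\pm$ with rewards $\mp e_m$.

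*The behaviour.* The uniform policy has value zero at each $s_i^\pm$. Hence $q(s,a)$ is the immediate reward, plus $g_i^\pm$ if $a$ leads to $s_i^\pm$. Both initial actions have $q$-value $\rho^{m-1}$. For $i\ge2$, the first action at $s_i^\pm$ exceeds the other two in $q$-value by
$$
\tfrac32g_i^\pm+g_{i-1}^\mp-g_{i-1}^\pm=\tfrac32\rho^{i-1}\pm\big(\tfrac32e_i-2e_{i-1}\big)=\tfrac32\rho^{i-1}.
$$
At $s_1^\pm$, the difference is $\frac32(1\pm e_1)$. Let $\beta(s_1^\pm)=1/(1\pm e_1)$, and $\beta=1$ elsewhere. This is $\delta$-admissible, since $|\log(1\pm e_1)|\le2e_1$.

Exchanging $+$ and $-$ is a symmetry of both the environment and $\pi_\beta$. The mirrored reward, with the mirrored temperatures, therefore produces the same policy.

*The regret.* Let $f_0=0$ and $f_i=e_i-f_{i-1}$. By induction, $e_i/4\le f_i\le e_i$. We also have by induction that
$$
V^\star(s_i^\pm)=\sum_{j=0}^{i-1}\rho^j\pm f_i .
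$$
Indeed, this is the value of the first action, which exceeds that of the others by $\frac32\rho^{i-1}\pm(\frac32e_i-2f_{i-1})$. This difference is positive, because $0\le2f_{i-1}\le\frac32e_i$ and $e_i<\rho^{i-1}$.

The optimal values of the two initial actions thus differ by $2(e_m-f_m)=2f_{m-1}$, and mirroring exchanges them. Under one of the two rewards, the learner has expected regret at least $f_{m-1}\ge3e_m/16$.

Every return has absolute value at most $\frac32\sum_{j<m}\rho^j+e_m\le\frac{31}2\rho^{m-1}$, so the range is at most $31\rho^{m-1}$. The expected normalised regret is therefore at least
$$
\frac{3e_m}{496\,\rho^{m-1}}=\frac3{992}\min\big(1,\ \delta\,(6/5)^{H-2}\big),
$$
which proves the theorem. ∎
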